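# Hidden Local Models in Vertical Federated Learning: Dimension-Free Privacy at Stationary Points, Forced Leakage at Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), local models stay hidden while a top model and some function values are exposed. We ask whether this removes the cost that differential privacy usually pays for dimension. For smooth nonconvex population risks, the answer depends on the order of stationarity.

First, any fixed continuous $k$-dimensional summary of an $\alpha$-stationary model can be released to $B$ bits under pure $\varepsilon$-differential privacy from $\widetilde O(k^2B/(\varepsilon\alpha^{10}))$ records, whatever the number of hidden parameters. The method rests on the topological Tverberg theorem and is not computationally efficient. For one feature holder and a server with finitely many labels, it needs two messages and no trusted party. For more feature holders, with trusted computation, it removes the dimension of any one local model.

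Second, the analogous statement fails for approximate local minima that are no worse than the initialization. We construct a smooth problem on which the top model of such a point, whichever algorithm finds it, spells out the identifier of a training record with high probability. Privacy then requires $\Omega(\min\{d_1^{c},\exp(\alpha^{-c})\})$ records, where $d_1$ is the hidden dimension and $c>0$ is a constant.

## 1 Introduction

In VFL, several parties hold different features of the same records, and a server holds the labels. Zhang, Gu, Dang, Deng and Huang [1] proposed treating all models as black boxes and exposing only function values. They argued for security by examining known attacks one at a time. Their proposal raises a general question: how much privacy is gained by never showing the local models?

The difficulty is that a local model has itself been trained on private records. Even its value at a fresh input can leak them. Three lines of work bear on this issue.

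1. **Private VFL.** Zeroth-order randomness alone does not ensure differential privacy (DP) [2]. DPZV [3] adds noise to the scalar feedback, with rates that depend on the local dimension. Auddy, Cai and Chakraborty [4] study minimax rates for linear regression. Jin et al. [5] use secure computation to release a private top model.
2. **Private nonconvex optimization.** If the whole model is released, a stationary point of the empirical risk needs $\Omega(\sqrt d)$ records [6]. Polynomially many records in $d$ suffice for both first-order and second-order population guarantees [7, 8]. Dimension-free rates are known under extra structure, such as generalized linearity [6].
3. **Private prediction.** Models trained on disjoint subsamples can be aggregated to answer queries privately [9, 10]. The aggregated answers need not belong to any stationary model. In particular, an average of top models may fit none of the local models.

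These results leave open whether the hidden dimension matters for general smooth models. Our contributions are the following.

- For first-order stationarity, the hidden dimension does not matter (Theorems 2 and 3). The guarantee is pure DP for a release specified in advance. It concerns the number of records, with unrestricted computation.
- For local minima no worse than the initialization, the hidden dimension matters polynomially in the worst case, once $1/\alpha$ exceeds a fixed power of its logarithm (Theorem 4). This holds for every algorithm, even with a trusted curator and only $O(\log n)$ exposed numbers.

**Table 1.** Dependence of the private sample size on the dimension $d$.

| Exposed | Stationary point | Local minimum |
|---|---|---|
| Whole model [6–8] | polynomial | polynomial |
| A fixed short summary (this paper) | **none** | **$d^{\Omega(1)}$** when $\alpha\le(\log d)^{-C}$ |

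## 2 Hidden Models as a Companion for Privacy

### 2.1 Vertical Federated Learning

A record is $z=(x_1,\dots,x_q,y)$. Party $m$ holds $x_m$, and the server holds $y$. We study the population form of the composite problem in [1], without a regularizer:

$$
f(w)=\mathbb E_{z\sim P}f(w;z),\qquad f(w;z)=F_0\big(w_0,F_1(w_1;x_1),\dots,F_q(w_q;x_q);y\big).\tag{P}
$$

Local outputs are scalars, $w_m\in\mathbb R^{d_m}$, and $w=(w_0,\dots,w_q)\in\mathbb R^d$. We are given $n$ independent records and a public initialization $w^{(0)}$.

A point is **$\alpha$-stationary** if $\|\nabla f(w)\|\le\alpha$. It is an **$\alpha$-local minimum** if, in addition,

$$
\nabla^2f(w)\succeq-\sqrt\alpha\,I\qquad\text{and}\qquad f(w)\le f(w^{(0)})+\alpha .
$$

A **release** consists of a continuous map $R:\mathbb R^d\to\mathbb R^k$ and a Borel quantizer $[\cdot]:\mathbb R^k\to\mathcal O$, where $|\mathcal O|\le2^B$ and $B\ge1$. Both are fixed before training. For example, $R$ may list $w_0$ and the local outputs at $M$ public inputs, so that $k=d_0+qM$.

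### 2.2 What Hiding Can and Cannot Do

One could score each possible release by the smallest empirical gradient among the models that produce it. This score has low sensitivity. In high dimension, however, the model attaining it can overfit.

We instead split the data into blocks and train on weighted mixtures of blocks. The training trajectory is continuous in the weights. A topological theorem then forces many mixtures with disjoint, small supports to produce exactly the same release. Disjointness gives privacy, and small support gives generalization.

This is a topological version of sample-and-aggregate [9] and of private center points [11]. Topological arguments have previously been used to prove limits on replicability [12].

The argument needs continuity, which an algorithm loses when it must choose a side of a saddle. Our lower bound exploits this by building a tracing attack into the loss. The underlying correlation inequality comes from fingerprinting [13, 14]. Earlier work shows that accurate models can be forced to memorize their data [15, 16]. Here the memorized information is also forced into a few exposed numbers. The construction borrows the ideas of sequential chains [17] and Fourier features [18].

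### 2.3 Privacy Security

A random output is $(\varepsilon,\delta)$-DP if $\Pr(E)\le e^\varepsilon\Pr'(E)+\delta$ for every event $E$ and every two datasets differing in one record. We write $\varepsilon$-DP when $\delta=0$. We use two threat models.

**Observer.** The adversary sees the release, which must be DP with respect to whole records.

**Colluding or malicious participants.** A coalition sees its own data, messages and final models. Its view must be DP with respect to the entries of any one record held outside the coalition.

Split the records into $N$ blocks, and let $\Delta_N$ be the set of probability vectors on the blocks. Suppose each $p\in\Delta_N$ has a value in $\mathcal O\cup\{\bot\}$ that depends only on $p$ and the blocks in its support. Let $\operatorname{depth}(o)$ be the largest number of vectors with value $o$ and pairwise disjoint supports.

**Theorem 1.** *Sampling $o\in\mathcal O$ with probability proportional to $\exp(\varepsilon\operatorname{depth}(o)/2)$ is $\varepsilon$-DP.*

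*Proof.* A changed record lies in one block, so it affects at most one member of any family with disjoint supports. Each depth therefore changes by at most one. Each weight, and the sum of the weights, changes by a factor of at most $e^{\varepsilon/2}$. This is the exponential mechanism [19]. ∎

Throughout, record spaces are standard Borel and losses are jointly Borel. The depths below are then universally measurable, and witnesses can be selected by the Jankov–von Neumann theorem.

## 3 The VFL Framework and Algorithms

### 3.1 Training with a Private Release

Let $\alpha,\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$. Let $K\ge1$ be the constant in Assumption 1 below. Let $r$ be the least prime that is at least $(4/\varepsilon)(B\ln2+\ln(2/\beta))$, and set

$$
T=\lceil11/\alpha^2\rceil,\qquad Q=T(k+1),\qquad s=2(Q+1),\qquad N=(r-1)(Q+1)+1,
$$

$$
\eta=\frac{\alpha}{16(1+K)^T},\qquad
\ell=\left\lceil\frac{512K^2}{\alpha^2}\left(s\ln\big(N(s/\eta+2)\big)+\ln\frac{2NT}{\beta}\right)\right\rceil .
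$$

Only function values are needed. Let $\widehat\nabla f(w;z)$ have coordinates $(f(w+\mu e_i;z)-f(w;z))/\mu$, where $\mu=\eta/\sqrt d$.

**Algorithm 1.**

1. Split $n=NT\ell$ records into $N$ blocks. Split block $j$ into minibatches $S_{j,0},\dots,S_{j,T-1}$ of size $\ell$.
2. For each $p\in\Delta_N$, start at $w^{(0)}$ and define
$$
g^{(t)}(p)=\sum_{j=1}^N\frac{p_j}{\ell}\sum_{z\in S_{j,t}}\widehat\nabla f\big(w^{(t)}(p);z\big),\qquad w^{(t+1)}(p)=w^{(t)}(p)-g^{(t)}(p).
$$
3. Call $p$ a *witness* if it has at most $s$ nonzero entries and $\|g^{(t)}(p)\|\le3\alpha/4$ for some $t<T$. Let $w(p)$ be the iterate at the first such $t$. Give $p$ the value $[R(w(p))]$. All other vectors have value $\bot$.
4. Sample $o$ as in Theorem 1 and release it.
5. Keep $w=w(p)$ hidden, where $p$ is a witness of value $o$. If none exists, keep $w^{(0)}$.

### 3.2 Distributing the Models

Algorithm 1 protects against an observer. The next two protocols also give every participant its own model.

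**Protocol A (one feature holder, no trusted party).** Let $q=1$, let the label set $\mathcal Y$ be finite, and suppose the party can evaluate $F_0$. Put $\pi=\varepsilon/(|\mathcal Y|+\varepsilon)$.

For each record, the server sends $\tilde y=y$ with probability $\pi$, and a uniform label otherwise. The party runs Algorithm 1 with $K=2/\pi$ on the loss

$$
\tilde f(w;x,\tilde y)=\frac1\pi\Big(f(w;x,\tilde y)-\frac{1-\pi}{|\mathcal Y|}\sum_{y'}f(w;x,y')\Big).
$$

It takes $R(w)=w_0$, quantized to an $\alpha$-net of the ball of radius $2KT$ around its initial value. It sends $o$ to the server as the top model and keeps $w_1$.

**Protocol B (any $q$, trusted computation).** A trusted functionality runs Algorithm 1 with $K=1$. The release is every parameter except $w_1$, quantized as above, and is sent to everyone.

Next, let $\mathcal W$ contain all iterates $v^{(0)},\dots,v^{(T)}$ of all recursions

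$$
v^{(0)}=w_1^{(0)},\qquad v^{(t+1)}=v^{(t)}-\sum_{i=1}^n a_{t,i}\nabla F_1(v^{(t)};x_{i,1}).
$$

Here each coefficient vector $a_t$ has at most $s\ell$ nonzero entries, has $\ell_1$-norm at most one, and has entries in $(\eta/(s\ell))\mathbb Z$. This finite set depends only on party 1's features.

On separate validation records, the functionality scores each $v\in\mathcal W$ by minus the empirical gradient norm at $(o,v)$. It selects $v$ by the $\varepsilon$-DP exponential mechanism and sends it to party 1 alone.

## 4 Convergence Analysis and Complexity Analysis

**Assumption 1.** The risk $f$ takes values in $[0,1]$ and has a 1-Lipschitz gradient. For every record $z$, the gradient of $f(\cdot;z)$ has norm at most $K$ and is $K$-Lipschitz.

Proofs are in the Appendix.

### 4.1 Convergence Analyses

**Theorem 2.** *The release $o$ of Algorithm 1 is $\varepsilon$-DP. Under Assumption 1, with probability at least $1-\beta$,*

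$$
\|\nabla f(w)\|\le\alpha,\qquad f(w)\le f(w^{(0)}),\qquad o=[R(w)].
$$

*The algorithm uses $n=\widetilde O\big(K^2k^2B/(\varepsilon\alpha^{10})\big)$ records. The hidden factors are polylogarithmic in $K,k,B,1/\varepsilon,1/\alpha,1/\beta$ and do not involve $d$.*

Thus the private release consists of the true quantized values of one stationary model.

**Theorem 3.** *Suppose Assumption 1 holds with $K=1$ for all combinations of features and labels.*

*(a) In the setting of Protocol A, each participant's message is $\varepsilon$-DP against an arbitrarily malicious counterpart. With $\operatorname{poly}(d_0,|\mathcal Y|,1/\alpha,1/\varepsilon,\log(1/\beta))$ records, an honest execution gives a $2\alpha$-stationary point with probability at least $1-\beta$.*

*(b) Suppose also that $|\partial F_0/\partial F_1|\le1$, and that $\nabla F_1$ has norm at most one and is 1-Lipschitz. Protocol B is $\varepsilon$-DP against every coalition. With $\operatorname{poly}(d-d_1,1/\alpha,1/\varepsilon,\log(1/\beta))$ records, an honest execution gives a $3\alpha$-stationary point with probability at least $1-2\beta$.*

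### 4.2 Leakage at Local Minima

For $o\in\mathbb R^b$, define $\operatorname{ID}(o)=(\operatorname{sign}\cos o_j)_{j\le b}$, with $\operatorname{sign}0=1$.

**Theorem 4.** *There is an absolute constant $C$ such that, for all integers $n,b\ge2$, there are an instance of (P) and a random distribution $P$ with these properties:*

- *$q=1$, $d_0=b$, $d_1\le(nb)^C$, and there are $b+1$ labels.*
- *Every $f(\cdot;z)$ takes values in $[0,1]$, and its first three derivatives have operator norm at most one.*
- *Each feature vector contains a uniformly random identifier in $\{\pm1\}^b$.*

*Let $\alpha\le(b+\log n)^{-C}$, and let any algorithm compute $w$ from $n$ records. With probability at least $0.99$, the following implication holds. If $w$ is an $\alpha$-local minimum, then $\operatorname{ID}(o)$ is the identifier of a training record for every $o$ with $\|o-w_0\|_\infty\le1/2$. The same holds with $w_0$ replaced by the local outputs at $b$ fixed inputs.*

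*Consequently, if the algorithm also outputs an $o$ that is $(\varepsilon,\delta)$-DP with respect to the features, then*

$$
\Pr\big(w\text{ is an }\alpha\text{-local minimum and }\|o-w_0\|_\infty\le\tfrac12\big)\le0.01+n\big(e^\varepsilon2^{-b}+\delta\big).
$$

**Remark 1.** Take $\varepsilon\le1$, $\delta\le1/(10n)$ and $b=\lceil\log_2(30n)\rceil$. The last bound is below $1/4$. Unused coordinates can be added to the local model. Hence, for an absolute $c>0$, success with probability $1/2$ on all such problems requires

$$
n=\Omega\big(\min\{d_1^{\,c},\exp(\alpha^{-c})\}\big).
$$

**Remark 2.** On this same instance, with $\varepsilon=1$ and $\alpha=(b+\log n)^{-C}$, Theorems 2 and 3(a) give a private stationary point from $\operatorname{polylog}(n)$ records. Theorem 2 also meets the condition on the risk value. The curvature condition therefore causes the separation.

### 4.3 Complexity Analyses

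Protocol A sends $\lceil\log_2|\mathcal Y|\rceil$ bits per record to the party and $O(d_0\log(KT/\alpha))$ bits back. Neither amount depends on $d_1$.

Computation is the main limitation. Algorithm 1 searches over all sparse mixtures using exact function values, and we claim no efficient implementation. We have not optimized any of the polynomial exponents.

## 5 Conclusion

For smooth population risks and a release fixed in advance, hidden parameters add nothing to the sample size needed for a private stationary point. For local minima no worse than the initialization, their number can matter polynomially, even when very little is exposed. The hard local model is constructed for this purpose, and we make no such claim about standard architectures.

We leave open efficient algorithms, adaptively chosen releases, and dimension-free guarantees when several mutually distrustful parties each receive a large model.

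## Appendix

### A. Proofs of Theorems 2 and 3

We use the topological Tverberg theorem of Bárány, Shlosman and Szűcs [20].

**Lemma 1 ([20]).** *Let $r$ be prime and $N=(r-1)(Q+1)+1$. Every continuous map $\Delta_N\to\mathbb R^Q$ takes the same value at some $r$ points with pairwise disjoint supports.*

**Lemma 2.** *With probability at least $1-\beta/2$, every $p$ with at most $s$ nonzero entries satisfies*

$$
\|g^{(t)}(p)-\nabla f(w^{(t)}(p))\|\le\alpha/4\qquad\text{for all }t<T.
$$

*Proof.* Let $\mathcal N$ contain the $s$-sparse probability vectors whose entries are multiples of $1/\lceil s/\eta\rceil$. Then $|\mathcal N|\le(N(s/\eta+2))^s$. Every $s$-sparse $p$ is within $\ell_1$-distance $\eta$ of some $p'\in\mathcal N$.

For $p'\in\mathcal N$, let $\bar w^{(t)}$ and $\bar g^{(t)}$ denote step 2 run with exact sample gradients. The point $\bar w^{(t)}$ is independent of every $S_{j,t}$. The error of each minibatch gradient at this point has expected norm at most $K/\sqrt\ell\le\alpha/16$. By McDiarmid's inequality, its norm exceeds $\alpha/8$ with probability at most $\exp(-\ell\alpha^2/(512K^2))$.

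A union bound over $p'$, $j$ and $t$ shows that, with probability at least $1-\beta/2$,

$$
\|\bar g^{(t)}-\nabla f(\bar w^{(t)})\|\le\alpha/8\qquad\text{for all }p'\in\mathcal N,\ t<T.
$$

Now compare $p$ with a nearby $p'$, and put $\delta_t=\|w^{(t)}(p)-\bar w^{(t)}\|$. Finite differences have error at most $K\mu\sqrt d/2\le K\eta$. Therefore

$$
\|g^{(t)}(p)-\bar g^{(t)}\|\le K(\delta_t+2\eta),\qquad \delta_t+2\eta\le2\eta(1+K)^t,
$$

where the second inequality follows from the first by induction. The additional error is at most $K(\delta_t+2\eta)+\delta_t\le2\eta(1+K)^T=\alpha/8$. ∎

**Proof of Theorem 2.** The value of $p$ depends only on the blocks in its support, so Theorem 1 gives privacy.

Assume the event of Lemma 2, and let $p$ be $s$-sparse. Smoothness gives

$$
f(w-g)\le f(w)-\tfrac12\|\nabla f(w)\|^2+\tfrac12\|g-\nabla f(w)\|^2 .
$$

If $\|g^{(t)}(p)\|>3\alpha/4$, the population gradient has norm above $\alpha/2$, so the step decreases $f$ by at least $3\alpha^2/32$. This cannot happen at all $T$ steps. Hence $p$ is a witness, $w(p)$ is $\alpha$-stationary, and $f(w(p))\le f(w^{(0)})$.

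The stopping time need not be continuous in $p$, but the following map is:

$$
p\longmapsto\big(R(w^{(t)}(p)),\ \|g^{(t)}(p)\|\big)_{t<T}\in\mathbb R^Q .
$$

Lemma 1 gives $r$ vectors with disjoint supports and a common image. Since $N\le rs/2$, more than half of them are $s$-sparse. These witnesses have the same stopping time and the same release. Some element of $\mathcal O$ therefore has depth at least $r/2$.

The probability of sampling an element of depth zero is at most $2^Be^{-\varepsilon r/4}\le\beta/2$. In every other case, step 5 finds a witness.

Finally, Bertrand's postulate gives $r=O((B+\log(1/\beta))/\varepsilon)$. Also $N=O(rk/\alpha^2)$ and $\ell=\widetilde O(K^2k/\alpha^6)$. Substituting in $n=NT\ell$ completes the proof. ∎

**Proof of Theorem 3(a).** The likelihood ratio of the label channel is at most $1+\pi|\mathcal Y|/(1-\pi)=1+\varepsilon$. The party's reply is $\varepsilon$-DP for every label vector it could receive.

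The loss $\tilde f$ has expectation $f$ and satisfies Assumption 1 with $K=2/\pi$, so Theorem 2 applies. All iterates lie within $2KT$ of the initialization. Quantization therefore moves $w_0$, and hence the gradient, by at most $\alpha$. ∎

**Proof of Theorem 3(b).** A coalition without party 1 receives only $o$, which is private. Consider a coalition containing party 1. If an outsider's training entry changes, then $\mathcal W$ is unchanged and $v$ is a post-processing of $o$. If a validation entry changes, then $o$ is unaffected and the selection of $v$ is $\varepsilon$-DP. These arguments hold for all inputs supplied by the coalition.

For accuracy, take the witness given by Theorem 2. By the chain rule, its updates of $w_1$ have the form defining $\mathcal W$, with real coefficients and a finite-difference error of at most $\eta$. Round these coefficients toward zero. The distance between the two trajectories satisfies $\delta_{t+1}\le2\delta_t+2\eta$, so it stays below $\alpha/8$. Thus some $v\in\mathcal W$ has $\|\nabla f(o,v)\|\le2\alpha+\alpha/8$.

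We have $\log|\mathcal W|=O(Ts\ell\log(ns\ell/\eta))$, which is polynomial in the stated parameters. Use

$$
n'=O\Big(\big(\alpha^{-2}+(\alpha\varepsilon)^{-1}\big)\log(|\mathcal W|/\beta)\Big)
$$

validation records. The score has sensitivity $2/n'$. With probability at least $1-\beta$, all validation gradients are accurate to $\alpha/8$, by the concentration bound in Lemma 2, and the selected score is within $\alpha/8$ of the best. The selected point is then $3\alpha$-stationary. ∎

### B. Proof of Theorem 4

Notation introduced in this part is local to it. The model works in three stages. It estimates a mean, magnifies the estimate while keeping its derivatives bounded, and then selects a traced identifier one bit at a time.

#### B.1 The data

Choose a small absolute constant $c_1$, and then large absolute constants $C_0$ and $C_1$, with $C_1$ an integer. Put

$$
L=\lceil C_0\log_2(nb)\rceil,\qquad J=L+2b+1,\qquad D=C_1J4^L,
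$$

$$
\tau=\frac{c_1}{J^2},\qquad \sigma=\frac{\sqrt\tau}{2},\qquad \rho=\frac{\sigma}{10n},\qquad \gamma=\frac{\rho}{12\sqrt n}.
$$

For large $C_0$,

$$
2^L\gamma\rho\ge3b.\tag{1}
$$

Draw $\theta$ and $(\xi_a)_{a\in\{\pm1\}^b}$ independently from $\mathcal N(0,I_D/D)$. These hidden vectors determine $P$. Each record has a uniform identifier $a$ and, independently, one of the following types.

- With probability $1/2$, it is a *main record*, with label 0. It contains $X=\theta+\sigma\xi_a$. For every $a'\in\{\pm1\}^b$, it also contains a key $K_{a'}=\gamma\xi_{a'}+\zeta_{a'}$, with fresh independent $\zeta_{a'}\sim\mathcal N(0,I_D/D)$.
- For each $j\le b$, with probability $1/(2b)$, it is a *probe* with feature $j$ and label $j$.

Let $A$ be the set of identifiers of the main training records.

**Lemma 3.** *Let $\hat u$ be any randomized function of the training sample with $\|\hat u\|\le3$. With probability at least $0.99$,*

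$$
0.95\le\|\theta\|\le1.05,\qquad \max_a\|\xi_a\|\le2,\tag{2}
$$

$$
\max_{a\notin A}|\langle\hat u,\xi_a\rangle|\le\rho,\qquad \sum_{a\in A}\langle\hat u,\xi_a\rangle\ge\sigma\langle\hat u,\theta\rangle-n\rho.\tag{3}
$$

*Proof.* Gaussian norm concentration gives (2). For (3), condition on all labels and identifiers. Let $Z$ be either $\xi_a$ with $a\notin A$, or

$$
Z=\frac1n\Big(\sum_{a\in A}\xi_a-\sigma\theta\Big).
$$

In both cases $Z$ is uncorrelated with, and hence independent of, all the observed vectors $X$.

The $D$ coordinates are independent and identically distributed. Consider one coordinate, with all variables multiplied by $\sqrt D$. Then $\operatorname{Var}Z\le1$. Given the $X$'s, the observed keys have covariance at least the identity. Their covariance vector with $Z$ is unchanged by this conditioning, and its squared norm is at most $n\gamma^2$. Gaussian regression gives

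$$
\operatorname{Var}\big(\mathbb E[Z\mid\text{sample}]\big)\le n\gamma^2 .
$$

Return to the original scale. The conditional mean has norm at most $2\gamma\sqrt n$, except with probability $e^{-D/2}$. It then contributes at most $6\gamma\sqrt n=\rho/2$ to $|\langle\hat u,Z\rangle|$.

The residual $Z-\mathbb E[Z\mid\text{sample}]$ is independent of $\hat u$ and has covariance at most $I_D/D$. It contributes more than $\rho/2$ with probability at most $2e^{-D\rho^2/72}$. By (1), $D\rho^2\ge C_1J$. A union bound over at most $2^b+1$ choices of $Z$ finishes the proof. ∎

#### B.2 The model

Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Nonnegativity and Taylor's theorem give

$$
\chi'(t)^2\le2\|\chi''\|_\infty\,\chi(t).\tag{4}
$$

There is a multiset $\Omega\subseteq\{\pm1\}^D$ of size $O(D^4)$ whose uniform distribution has unbiased, 8-wise independent coordinates [21]. Define

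$$
\Phi(U)=|\Omega|^{-1/2}\big(\cos\langle h,U\rangle,\ \sin\langle h,U\rangle\big)_{h\in\Omega}.
$$

Direct calculation gives

$$
\|\Phi\|=1,\qquad \Phi'^{\top}\Phi'=I,\qquad \Phi'^{\top}\Phi=0,\qquad \langle\Phi'',\Phi\rangle=-I .
$$

By Hölder's inequality and the moment bounds for Rademacher sums, the $j$th derivative of $\Phi$ has norm at most $\sqrt{(2j-1)!!}$ for $j\le4$. Hence the map $\Psi(U,v)=2U+2\Phi'(U)^\top v$ satisfies

$$
\|\Psi(U,v)-2U\|\le2\|v-\Phi(U)\|,\qquad \|\partial_U\Psi(U,v)\|\le2\sqrt3\,\|v-\Phi(U)\|.\tag{5}
$$

So when $v$ is near $\Phi(U)$, this map nearly doubles $U$, yet its partial derivative in $U$ is small.

The local parameter is $w_1=(s,u,v_1,\dots,v_L,\varphi)$, with $s\in\mathbb R$, $u\in\mathbb R^D$, $v_t\in\mathbb R^{2|\Omega|}$ and $\varphi\in\mathbb R^b$. Thus $d_1=(nb)^{O(1)}$. All parameters, including $w_0$, start at zero. Set

$$
U_1=u,\qquad U_{t+1}=\Psi(U_t,v_t),\qquad U=U_{L+1},\qquad a^*=\operatorname{ID}(\varphi).
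$$

The model first projects $X$ and each key onto the ball of radius 3. For a prefix $\nu$ of an identifier, define

$$
V(\nu)=\ln\sum_{a\text{ extends }\nu}e^{\langle U,K_a\rangle},\qquad g_j=V(a^*_{<j},+)-V(a^*_{<j},-).
$$

There are $J$ nonnegative *links*, where $1\le t\le L$ and $1\le j\le b$:

$$
\begin{aligned}
e_1&=\|u-X\|^2 &&\text{(estimation)},\\
e_{t+1}&=\|v_t-\Phi(U_t)\|^2 &&\text{(magnification)},\\
e_{L+2j}&=\tfrac{1+\cos\varphi_j}{2}\,\chi(-g_j-1)+\tfrac{1-\cos\varphi_j}{2}\,\chi(g_j-1)&&\text{(choice)},\\
e_{L+2j+1}&=\sin^2\varphi_j&&\text{(rounding)}.
\end{aligned}
$$

Link $i$ has weight $\omega_i=\chi(s-i+1)$, so the links switch on in order as $s$ grows. With $\kappa=1/400$, put

$$
G=\chi(\|u\|^2-4)+\sum_t\chi(\|v_t\|^2-4)+\sum_{\text{magnification, rounding}}\omega_ie_i,
$$

$$
H=\sum_{\text{estimation, choice}}\omega_ie_i-\kappa\tanh(s/J).
$$

The function $G$ is smooth and does not depend on the record. On a main record, the local output is

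$$
F_1=\big(1-\chi(G/\kappa-3)\big)(G+H)+\chi(G/\kappa-3).
$$

On probe $j$, the local output is $\varphi_j$.

**Lemma 4.** *On main records, $F_1$ is smooth, $F_1\ge-\kappa$, and its value and first three derivatives are bounded by $J^{O(1)}$. If $G<1/64$ and $s\ge L+1$, then*

$$
\|2^{-L}U-u\|\le1/4,\qquad\|2^{-L}U\|\le3.\tag{6}
$$

*Proof.* The bound $F_1\ge-\kappa$ is immediate. Since $F_1=1$ where $G\ge1/100$, it suffices to work on the open set $G<1/64$. There, $u$ and all $v_t$ have norm below $\sqrt5$.

Link $i$ contributes nothing when $s<i-1$. When $s\ge i-1$, all earlier links have weight one. Each earlier rounding link then has $\cos\varphi_j\ne0$, so the signs used by link $i$ are locally constant. Each earlier magnification link has $\|v_t-\Phi(U_t)\|<1/8$.

At these arguments, (5) gives $\|\partial_U\Psi\|<1/2$, and all other derivatives of $\Psi$ of orders one to three are $O(1)$. Apply the chain rule for $j=1,2,3$ in turn:

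$$
\|\mathrm D^jU_{t+1}\|\le\tfrac12\|\mathrm D^jU_t\|+O(1),
$$

where derivatives are taken in $w_1$. All these derivatives are therefore $O(1)$, uniformly in $t$.

The first three directional derivatives of $V$ in $U$ along unit vectors are cumulants of variables bounded by 3. They are also $O(1)$. Thus each weighted link has value and first three derivatives $O(1)$. Summing the links and applying the cutoff gives the bound $J^{O(1)}$.

Finally, (5) gives $\|2^{-t}U_{t+1}-2^{1-t}U_t\|\le2^{1-t}/8$. Summing over $t$ proves (6). ∎

Choose a smooth $\psi\ge0$ that equals $1+c$ at every possible main output $c$, with value and first three derivatives bounded by $J^{O(1)}$. Define

$$
F_0(w_0,c;0)=\lambda\psi(c),\qquad F_0(w_0,c;j)=\lambda\big(1-\cos(w_{0,j}-c)\big).
$$

Take $\lambda=J^{-C_2}$ with $C_2$ large. The bounds in Theorem 4 then hold for all pairs of features and labels. The rescaled risk is

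$$
\mathcal E=\frac{2f}{\lambda}-1=\mathbb E_{\rm main}F_1+\frac1b\sum_j\big(1-\cos(w_{0,j}-\varphi_j)\big),\qquad\mathcal E(0)=0.
$$

For large $C$, the hypothesis on $\alpha$ implies $\alpha\le(\lambda\tau/4)^2$. Every $\alpha$-local minimum then satisfies

$$
\mathcal E\le\tau,\qquad\|\nabla\mathcal E\|\le\tau/2,\qquad\nabla^2\mathcal E\succeq-(\tau/2)I.\tag{7}
$$

#### B.3 The local minima

Write $\bar e_i$ for the mean of link $i$ over a fresh main record.

**Lemma 5.** *Assume (2). At every point satisfying (7), we have $s\ge J$, $G\le2\kappa$, and $\bar e_i\le2\kappa$ for all $i$. Moreover, $\hat u=2^{-L}U$ satisfies*

$$
\langle\hat u,\theta\rangle\ge\tfrac12,\qquad\langle\hat u,\xi_{a^*}\rangle\ge\max_a\langle\hat u,\xi_a\rangle-\rho .\tag{8}
$$

*Proof.* **Step 1: the cutoff is inactive.** If $G>2\kappa$, then $F_1>\kappa>\tau$ on all main records, contradicting (7). Hence $G\le2\kappa$, and $F_1=G+H$ near the point. Each $\omega_i\bar e_i$ is at most $\kappa+\tau\le2\kappa$.

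**Step 2: fresh keys agree.** Define $\bar V$ and $\bar g_j$ by replacing each $K_a$ with $\gamma\xi_a$. Suppose $s\ge L+1$, so that $\|U\|\le3\cdot2^L$. Except with probability

$$
2^b\big(2e^{-C_1J/288}+e^{-D/2}\big)\le\tau,
$$

a fresh main record has no key altered by projection, and $|\langle U,\zeta_a\rangle|\le1/4$ for all $a$. In that case $|g_j-\bar g_j|\le1/2$ for all $j$. The mean penalties $\eta_{j,\pm}=\mathbb E\chi(\mp g_j-1)$ therefore satisfy

$$
\min\{\eta_{j,+},\eta_{j,-}\}\le\tau,\qquad \pm\bar g_j\le-5/2\ \Longrightarrow\ \eta_{j,\pm}\ge1-\tau.\tag{9}
$$

**Step 3: all links are on.** If $s<0$, then $\mathcal E\le\tau$ forces $s\ge-J$. This gives $\partial_s\mathcal E\le-0.4\kappa/J$, contradicting (7).

Suppose instead that $s\in[i-1,i)$ for some $i\le J$, and write $\omega=\omega_i$. Later links vanish near the point. We claim that

$$
\omega\bar e_i^{\,2}=O(\tau),\tag{10}
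$$

with an absolute constant independent of $c_1$.

*Estimation.* Let $\bar X=\mathbb EX$. By (2), $\|\bar X\|\le2$ and $\bar e_1\le\|u-\bar X\|^2+\tau$. The gradient of $\chi(\|u\|^2-4)$ has nonnegative inner product with $u-\bar X$. Stationarity in $u$ thus gives $2\omega\|u-\bar X\|\le\tau$. Since $\|u-\bar X\|\le5$, (10) follows.

*Magnification.* The same argument applies to $v_t$, with $\Phi(U_t)$ in place of $\bar X$.

For the other two cases, increase $\varphi_j$ and $w_{0,j}$ together. This leaves the probe terms unchanged. By (7), the first derivative of $\mathcal E$ in this direction has absolute value at most $\tau$, and the second derivative is at least $-\tau$. Put $\Lambda=(\eta_{j,+}-\eta_{j,-})/2$.

*Choice.* The two derivative bounds give $\omega|\Lambda\sin\varphi_j|\le\tau$ and $\omega\Lambda\cos\varphi_j\le\tau$. By (9),

$$
\bar e_i=\min_\pm\eta_{j,\pm}+|\Lambda|+\Lambda\cos\varphi_j\le\tau+|\Lambda\sin\varphi_j|+2(\Lambda\cos\varphi_j)_+ .
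$$

Hence $\omega\bar e_i\le4\tau$. Since $\bar e_i\le1$, (10) follows.

*Rounding.* Along this direction, $\mathcal E$ is a constant plus $W(\cos\varphi_j)$, where $W(z)=\Lambda z+\omega(1-z^2)$. With $W'$ evaluated at $\cos\varphi_j$, the derivative bounds give

$$
|W'\sin\varphi_j|\le\tau,\qquad2\omega\sin^2\varphi_j\le\tau+|W'|.
$$

Multiplying the second inequality by $\sin^2\varphi_j$ gives $\omega\sin^4\varphi_j\le\tau$. This proves (10) in every case.

By (4) and (10),

$$
\partial_s\mathcal E\le\chi'(s-i+1)\,\bar e_i-\frac{0.4\kappa}{J}\le\frac{O(\sqrt{c_1})-0.4\kappa}{J}<-\tau
$$

for small $c_1$. This contradicts (7). Thus $s\ge J$, all weights equal one, and every $\bar e_i\le2\kappa$.

**Step 4: the selected identifier has nearly the best score.** The estimation link gives $\|u-\bar X\|\le\sqrt{2\kappa}$. Also $\|\bar X-\theta\|\le2\sigma$. With (6), these imply $\|\hat u-\theta\|\le0.35$. The first part of (8) now follows from (2).

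In choice link $j$, the side $a_j^*$ has coefficient at least $1/2$, so its mean penalty is at most $4\kappa$. By (9), $a_j^*\bar g_j>-5/2$. Therefore

$$
\bar V(a^*_{\le j})\ge\bar V(a^*_{<j})-\ln(1+e^{5/2})\ge\bar V(a^*_{<j})-3 .
$$

Summing over $j$ gives $\gamma\langle U,\xi_{a^*}\rangle\ge\max_a\gamma\langle U,\xi_a\rangle-3b$. Dividing by $\gamma2^L$ and using (1) proves the second part of (8). ∎

**Proof of Theorem 4.** From the algorithm's output, compute $\hat u=2^{-L}U$, and replace it by zero if its norm exceeds 3. This is a randomized function of the sample, so Lemma 3 applies. Assume its conclusions, and suppose $w$ is an $\alpha$-local minimum. By Lemma 5 and (6), no replacement was made.

By (3) and (8),

$$
\sum_{a\in A}\langle\hat u,\xi_a\rangle\ge\sigma/2-n\rho=4n\rho .
$$

Some identifier therefore has score at least $4\rho$. By (8), $a^*$ has score at least $3\rho$. Every identifier outside $A$ has score at most $\rho$, so $a^*\in A$.

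The rounding links put each $\varphi_j$ within $0.08$ of a multiple of $\pi$. Applying (7) to $w_{0,j}$ gives

$$
|\sin(w_{0,j}-\varphi_j)|\le b\tau,\qquad\cos(w_{0,j}-\varphi_j)\ge-b\tau .
$$

Thus $w_{0,j}$ is within $0.02$ of $\varphi_j$ modulo $2\pi$. Every $o$ within $1/2$ of $w_0$, or of the probe outputs $\varphi$, in each coordinate has $\operatorname{ID}(o)=a^*$.

For the privacy bound, fix $P$ and let $a_i$ be the identifier of record $i$. Resample that record's features independently, conditional on its label. The output on the resampled data is independent of the uniform string $a_i$. DP therefore gives $\Pr(\operatorname{ID}(o)=a_i)\le e^\varepsilon2^{-b}+\delta$. A union bound over the $n$ records completes the proof. ∎
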